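# BAYESIAN COMPRESSED SENSING: A SHORT PROOF OF EXACT RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karseras, Leung and Dai showed that three selection criteria for noiseless sparse Bayesian learning recover every $s$-sparse signal when the mutual coherence is below $0.375/s$. We give a simpler proof. Two uses of the inequality between the arithmetic and geometric means show that, at any iteration and under any of the criteria, the selected column is a column most correlated with an auxiliary vector in the span of the true columns. The elementary first-step argument for matching pursuit then finishes the proof. No projected column has to be estimated, and the coherence bound improves to the optimal $1/(2s-1)$.

*Index Terms*— Sparse Bayesian learning, coherence, exact recovery, orthogonal least squares

## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) [1] gives each coefficient of a linear model its own prior variance and fits these variances to the data. The fast marginal likelihood maximisation (FMLM) algorithm [2] does this one column at a time. Karseras, Leung and Dai [3] studied its noiseless limit. Their main recovery result [3, Theorem 2] allows the next column to be chosen by the largest gain in likelihood, the largest coefficient or the smallest hyper-parameter. Each criterion recovers all $s$-sparse signals if the coherence is below $0.375/s$.

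These criteria differ from that of Orthogonal Matching Pursuit (OMP) [4] by a denominator which changes with the column and the iteration. Earlier proofs spend their effort on controlling it [3, 5, 6]. We make it cancel. Sections 2 and 3 derive the criteria, and Section 4 contains the whole recovery proof. Section 5, which is not needed for the main theorem, treats the separate claim in [3] about Bayesian Subspace Pursuit. The theorems are numbered as in [3].

## 2. SPARSE BAYESIAN LEARNING

Let $\Phi\in\mathbb R^{m\times n}$ have columns $\phi_i$, and let $\Phi_T$ consist of those indexed by $T$. Norms without a subscript are Euclidean. SBL models $y$ as $\Phi x$ plus white Gaussian noise of variance $\sigma^2$, with independent priors $x_i\sim\mathcal N(0,\alpha_i^{-1})$ and $\alpha_i\in(0,\infty]$. It minimises

$$\mathcal L(\alpha)=\log|C|+y^\top C^{-1}y,\qquad C=\sigma^2I+\sum_i\alpha_i^{-1}\phi_i\phi_i^\top .$$

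Let $C_{-i}$ be $C$ without the $i$-th summand, and put $s_i=\phi_i^\top C_{-i}^{-1}\phi_i$ and $q_i=\phi_i^\top C_{-i}^{-1}y$. As in [2], the rank-one update formulas show that $\mathcal L$ depends on $\alpha_i$ through the term $\log(1+s_i/\alpha_i)-q_i^2/(\alpha_i+s_i)$, and that $x_i$ has posterior mean $\hat x_i=q_i/(\alpha_i+s_i)$.

If $q_i^2>s_i$, the optimal $\alpha_i$, the resulting mean and the decrease in cost relative to $\alpha_i=\infty$ are

$$\alpha_i=\frac{s_i^2}{q_i^2-s_i},\qquad \hat x_i=\frac{q_i}{s_i}-\frac1{q_i},\qquad \Delta\mathcal L_i=\frac{q_i^2}{s_i}-1-\log\frac{q_i^2}{s_i}.\tag{1}$$

Otherwise $\alpha_i=\infty$ and $\hat x_i=\Delta\mathcal L_i=0$.

## 3. NOISELESS COST FUNCTION

The noiseless criteria come from the following limit.

**Theorem 1** ([3]). *Fix $\alpha$, let $T=\{i:\alpha_i<\infty\}$, and let $P$ be the orthogonal projection onto $\operatorname{span}\Phi_T$. As $\sigma^2\to0$, we have $\sigma^2\mathcal L(\alpha)\to\|y-Py\|^2$. If $|T|<m$ and $y\in\operatorname{span}\Phi_T$, then $\mathcal L(\alpha)\to-\infty$ and $\sigma^2\mathcal L(\alpha)\to0$.*

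*Proof:* The matrix $C-\sigma^2I$ is positive semidefinite with range $\operatorname{span}\Phi_T$. Let $\lambda_k$ be its eigenvalues and $c_k$ the coordinates of $y$ in an orthonormal eigenbasis. Then

$$\mathcal L(\alpha)=\sum_k\Big(\log(\sigma^2+\lambda_k)+\frac{c_k^2}{\sigma^2+\lambda_k}\Big),$$

so $\sigma^2\mathcal L(\alpha)\to\sum_{\lambda_k=0}c_k^2=\|y-Py\|^2$. Under the further hypotheses some $\lambda_k$ vanishes. Every such term equals $\log\sigma^2$, and the others stay bounded. ∎

From now on the columns have unit norm. For an active set $T$ with projection $P$, write

$$r=y-Py,\qquad \bar q_i=\phi_i^\top r,\qquad \bar s_i=1-\|P\phi_i\|^2 .$$

Note that $\bar s_i=0$ implies $\bar q_i=0$. The eigenbasis above also gives $\sigma^2C^{-1}=I-P+O(\sigma^2)$. Hence, for a candidate column with $\bar s_i>0$, the quantities in (1) satisfy

$$\sigma^2\Delta\mathcal L_i\to\frac{\bar q_i^2}{\bar s_i},\qquad \hat x_i\to\frac{\bar q_i}{\bar s_i},\qquad \alpha_i\to\frac{\bar s_i^2}{\bar q_i^2}.\tag{2}$$

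Let $\mu(T)\in\mathbb R^n$ be the vector of least-squares coefficients of $y$ on $\Phi_T$, padded with zeros. Taking the inner product of the fit on $T\cup\{i\}$ with $\phi_i-P\phi_i$ shows that $\bar q_i/\bar s_i=\mu(T\cup\{i\})_i$. So, in the limit, an active index receives $\alpha_i=\infty$ and is pruned exactly when its least-squares coefficient is zero.

## 4. GREEDY LIKELIHOOD MAXIMISATION

By (2), each criterion maximises $|\bar q_i|/\bar s_i^{\,p}$ for some $p\in[0,1]$:

| Criterion | $p$ |
|---|---|
| (a) largest $\sigma^2\Delta\mathcal L_i$ | $1/2$ |
| (b) largest $\lvert\hat x_i\rvert$ | $1$ |
| (c) smallest $\alpha_i$ | $1$ |
| largest $\lvert\bar q_i\rvert$ (OMP) | $0$ |

The noiseless algorithm of [3] therefore takes the following form. Ties may be broken arbitrarily.

> **Algorithm 1** Noiseless FMLM
>
> **Input:** $\Phi$, $y$, $p$.
>
> **Initialise:** $T=\emptyset$.
>
> **Iteration**, while $r\ne0$:
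> - Add to $T$ an index $j$ maximising $|\bar q_j|/\bar s_j^{\,p}$ among those with $\bar s_j>0$.
> - Remove from $T$ the indices at which $\mu(T)$ vanishes.
>
> **Output:** $\mu(T)$.

**Theorem 2.** *Let $\Phi$ have unit columns and coherence $t=\max_{i\ne j}|\phi_i^\top\phi_j|<1/(2s-1)$. For every $p\in[0,1]$, Algorithm 1 recovers every $s$-sparse $x$ from $y=\Phi x$, and it selects only indices in the support $S$ of $x$.*

*Proof:* Take any $v=\Phi w$ with $w\neq0$ supported in $S$, and let $M=|w_k|=\|w\|_\infty$. For every $l\notin S$,

$$|\phi_k^\top v|\ \ge\ (1-(s-1)t)M\ >\ stM\ \ge\ |\phi_l^\top v|.\tag{3}$$

This proves the following property.

> (∗) The columns of $\Phi_S$ are independent, and for every nonzero $v\in\operatorname{span}\Phi_S$, all maximisers of $i\mapsto|\phi_i^\top v|$ lie in $S$.

Now suppose that $T\subseteq S$ and $r\ne0$, and let $j$ be the selected index. Since $r\in\operatorname{span}\Phi_S$, some $\bar q_i$ is nonzero, and so $\bar q_j\ne0$. Put

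$$v=\frac{\bar s_j}{\bar q_j}\,r+2p\,P\phi_j\ \in\ \operatorname{span}\Phi_S .$$

For every $i$, the choice of $j$ and then the inequality of the means, applied to each term, give

$$\begin{aligned}
|\phi_i^\top v|&\le \bar s_i^{\,p}\,\bar s_j^{\,1-p}+2p\,\|P\phi_i\|\,\|P\phi_j\|\\
&\le p\bar s_i+(1-p)\bar s_j+p(1-\bar s_i)+p(1-\bar s_j)\\
&=\bar s_j+2p(1-\bar s_j)\ =\ \phi_j^\top v .
\end{aligned}\tag{4}$$

The last quantity is positive, so $v\ne0$, and (∗) gives $j\in S$.

Thus $T$ stays inside $S$. Each addition strictly reduces $\|r\|$ because $\bar q_j\ne0$, and pruning leaves $r$ unchanged. No set $T$ can recur, so the algorithm reaches $r=0$. Then $\Phi\mu(T)=\Phi x$, and independence gives $\mu(T)=x$. ∎

Since $0.375/s<0.5/s<1/(2s-1)$, this proves all three cases of [3, Theorem 2], as well as the coherence statement in [3, Theorem 3]. The bound is optimal, because at $t=1/(2s-1)$ two $s$-sparse signals can have the same measurements [7].

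The vector $v$ has a plain meaning for criterion (a). Let $\Phi_Tc+b\phi_j$ be the best fit to $y$ that uses one new column. Then $b\phi_j$ must be a best one-column fit to $y-\Phi_Tc$, and this vector is $bv$. For the other criteria, the weight $2p$ is the one that makes $\bar s_i$ cancel in (4).

**Earlier proofs.** Estimate (3) is the standard argument for OMP [4, 8]. The idea of treating a later OMP step as a first step is also known [4], and is the theme of [9]. What is added here is the vector $v$ with inequality (4), which extends that idea to the criteria with a denominator.

The proof in [3] uses the further bound $\bar s_i\ge1-st$ and solves a quadratic inequality, which is where the constant is lost. Its correlation estimates are written for the first selection only.

Criterion (a) is Orthogonal Least Squares, a connection developed by Ament and Gomes [10]. For that criterion the bound $1/(2s-1)$ is known. Soussen et al. [5] obtain it through a recursion for a recovery condition on the normalised projected dictionary. Herzet et al. [6, 11] bound the norms and inner products of the projected columns. Inequality (4) replaces these steps, covers all the criteria at once, and uses nothing about $\Phi$ except that its columns have unit norm.

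Because coherence enters only through (∗), the proof also gives an exact condition for each support.

**Corollary.** *Let $\Phi$ have unit columns, let those of $\Phi_S$ be independent, and let $p\in[0,1]$. Algorithm 1 recovers every $x$ supported in $S$ without selecting outside $S$, however ties are broken, if and only if $\|\Phi_S^\dagger\phi_l\|_1<1$ for all $l\notin S$.*

*Proof:* For $v\in\operatorname{span}\Phi_S$ we have $\phi_l^\top v=(\Phi_S^\dagger\phi_l)^\top\Phi_S^\top v$, and $\Phi_S^\top v$ ranges over $\mathbb R^{|S|}$. By the duality of $\ell_1$ and $\ell_\infty$, the condition is equivalent to (∗), which we have shown to be sufficient. It is necessary because the first step maximises $|\phi_i^\top y|$ for every $p$. ∎

This is Tropp's exact recovery theorem [4] for $p=0$, and it is [5, Theorem 2] for $p=1/2$. We know of no earlier statement for criteria (b) and (c).

**Conventions.** Two details of the presentation in [3] differ from ours. Neither affects the result.

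First, the algorithm there searches all $i\notin T$ and stops when the scaled cost $\|r\|^2$ no longer changes. The search is the same as ours: if $\bar s_i=0$, then (∗) with $v=\phi_i$ gives $i\in S$, and independence gives $i\in T$. The cost falls until $r=0$. One further pass can only add a column with coefficient zero, which is pruned.

Second, Equation (5) of [3] prints $\bar q_i/\bar s_i$ for (a) and $\bar q_i/\bar s_i^2$ for (b), in place of the limits (2). The former is the case $p=1$. The latter also succeeds under the hypothesis $st<3/8$ of [3]. To see this, take $l\notin S$ and write $P\phi_l=\Phi c$ with $c$ supported in $T$. The first inequality of (3) gives $\frac58\|c\|_\infty\le t$. Hence $1-\bar s_l=\phi_l^\top\Phi c\le\frac35t<\frac9{40}$, and so $\bar s_l^2>\frac35$. Now (3) with $v=r$ gives

$$|\bar q_l|/\bar s_l^2\le\tfrac58M<|\bar q_k|\le|\bar q_k|/\bar s_k^2 .$$

So $l$ is not selected, and termination follows as before.

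## 5. BAYESIAN SUBSPACE PURSUIT

The remaining claim in [3] is that a Bayesian version of Subspace Pursuit [12] succeeds when $\delta_{3s}<0.205$. Here $\delta_{3s}$ is the largest spectral norm of a principal submatrix of $E=\Phi^\top\Phi-I$ of order at most $3s$.

As printed, that algorithm has a candidate list of adaptive length, at least the number of indices with $\bar q_i^2>\bar s_i$. It need not be defined at $\sigma^2=0$. For example, take $m+1$ unit vectors in $\mathbb R^m$ with mutual inner products $-1/m$, where $m\ge25$, so that $\delta_6\le0.2$. For $y=c(2\phi_1+\phi_2)$, every $\bar q_i$ in the first iteration is a nonzero multiple of $c$. For large $c$ the list contains all $m+1$ columns, and the scaled covariance $(\Phi^\top\Phi)^{-1}$ required next does not exist.

We therefore prove the claim only with the list length fixed at $s$, as it is in the results of [12] invoked by [3].

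> **Algorithm 2** Bayesian Subspace Pursuit with fixed list length
>
> **Input:** $\Phi$, $y$, $s$.
>
> **Initialise:** $T=\{j\}$, where $j$ maximises $|\phi_j^\top y|$.
>
> **Iteration:**
> - Put $b_i=\mu(T)_i$ for $i\in T$ and $b_i=\bar q_i/\bar s_i$ otherwise, so that $\alpha_i=b_i^{-2}$.
> - Let $J$ index the $s$ largest $|b_i|$, and put $T'=T\cup J$.
> - Let $\tilde T$ index the $s$ largest $|\mu(T')_i|$, omitting zeros.
> - Stop if $T$ and $\tilde T$ have equal residual norms. Otherwise set $T=\tilde T$.
>
> **Output:** $\mu(\tilde T)$.

**Theorem 3.** *If $\Phi$ has unit columns and $\delta=\delta_{3s}\le0.205$, then Algorithm 2 recovers every $s$-sparse $x$ from $y=\Phi x$.*

*Proof:* We use two estimates from Foucart's analysis of hard thresholding pursuit [13] (see also [14]). Let $S$ be the support of $x$. If $|U|\le2s$ and $w=x-\mu(U)$, the normal equations give $w_U=-(Ew)_U$. So $\|w_U\|\le\delta\|w\|$, and

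$$\|x-\mu(U)\|\le(1-\delta^2)^{-1/2}\|x_{S\setminus U}\|.\tag{5}$$

If $K$ indexes the $s$ largest magnitudes of a vector $z$, with or without zeros, then $\|z_{S\setminus K}\|\le\|z_{K\setminus S}\|$. Therefore

$$\|x_{S\setminus K}\|\le\|(z-x)_{S\setminus K}\|+\|(z-x)_{K\setminus S}\|\le\sqrt2\,\|(z-x)_{S\cup K}\|.\tag{6}$$

Now let $w=x-\mu(T)$. For $i\in T$ we have $b_i-x_i=(Ew)_i$. For $i\notin T$,

$$b_i-x_i=\frac{(Ew)_i+(1-\bar s_i)w_i}{\bar s_i},\qquad 1-\bar s_i\le\frac{\|\Phi_T^\top\phi_i\|^2}{1-\delta}\le\frac{\delta^2}{1-\delta}<0.053 .$$

Since $|S\cup J\cup T|\le3s$, it follows that $\|(b-x)_{S\cup J}\|\le\frac{0.258}{0.947}\|w\|\le0.28\|w\|$. Apply (6) and (5) with $(z,K,U)=(b,J,T')$ and then with $(\mu(T'),\tilde T,\tilde T)$. This gives

$$\|x-\mu(\tilde T)\|\le\frac{2\cdot0.28}{1-\delta^2}\|w\|\le0.6\|w\|.$$

Both errors are $2s$-sparse, so each iteration multiplies the residual norm by at most $0.6\sqrt{(1+\delta)/(1-\delta)}<3/4$. There are finitely many sets $T$, so the algorithm stops, and it can stop only with zero residual. Then $x-\mu(\tilde T)$ is a $2s$-sparse null vector of $\Phi$, and hence is zero. ∎

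## 6. CONCLUSION

Every selection made by noiseless FMLM is a first OMP selection for another vector in the span of the data and the active columns. This observation proves the main theorem of [3] with the optimal coherence bound. It also shows that its three criteria and OMP are guaranteed to avoid wrong selections on exactly the same supports.
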